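\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}
\title{Joint Matching of Many Sparse Correlated Stochastic Block Models for Optimal Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study community recovery from $r$ graphs that are independent edge subsamples of one stochastic block model and whose vertex correspondences are hidden. The known sharp thresholds keep $r$ and the sampling rate fixed, and match the graphs two at a time. We let both vary arbitrarily with the number $n$ of vertices. This includes regimes in which two graphs have no common edge at almost every vertex. For $k=n^{o(1)}$ balanced communities, edge probabilities $q<p=o(1)$ of the same order, and a common sampling rate, we determine the sharp threshold for exact community recovery. Below the threshold we find the optimal misclassification exponent, provided that it is large compared with $\log k$ and $\log n/\log(1/p)$. Both results extend to unequal rates if every graph shares $\omega(\log n/\log(1/p))$ edges per vertex with the union of the others. The main tool is an exhaustive-search estimator that matches all graphs jointly and, with high probability, makes no false match. For polynomially many graphs with a vanishing common rate, it also places the threshold for exact matching at $\log n+\frac12\log r$ shared edges per vertex.
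\end{abstract}

\section{Introduction}\label{sec:intro}

Graph clustering seeks groups of vertices that are denser inside than across. Its standard test case is the stochastic block model (SBM) \cite{HLL83}. There are $n$ vertices in $k$ communities of size about $m=n/k$. Two vertices are adjacent with probability $p$ if they share a community, and with probability $q$ otherwise. For one sparse graph, the difficulty of the problem is measured by $I=m(\sqrt p-\sqrt q)^2$. When $k=n^{o(1)}$ and $I\gg\log k$, the best estimator mislabels a fraction $e^{-(1+o(1))I}$ of the vertices, and the threshold for exact recovery is $I=\log n$ \cite{ABH16,MNS16,AS15,ZZ16}.

A network is often observed many times, each time incompletely and under new vertex names. R\'acz and Sridhar \cite{RS21} showed that such observations can improve clustering. Yang and Chung \cite{YC23} studied this effect with a growing number of communities and with $r$ graphs, each containing a fraction $s$ of the edges of a parent SBM. They match the graphs in pairs and then cluster the union.

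For fixed $r$, the union is at most about $r$ times as dense as one graph, so the gain is a constant factor. A larger gain needs many graphs, each with a small share of the edges. In that regime pairwise matching can break down completely. If the parent has average degree $d$, two graphs share $s^2d$ edges per vertex, and this may tend to zero even though the union is rich enough for exact recovery. We ask how much of the information in the union survives the loss of the vertex names.

We show that the names have essentially one cost. A vertex of the graph to be clustered may share no edge with any other graph, and it must then be labeled from its own edges. For a common rate $s$, the exact recovery threshold is
\[
\min\Big\{\big(1-(1-s)^r\big)I,\ \ s\big(1-(1-s)^{r-1}\big)d+s(1-s)^{r-1}I\Big\}=\log n .
\]
This holds for \emph{all} sequences $r=r(n)$ and $s=s(n)$, assuming that $k=n^{o(1)}$ and that $q<p=o(1)$ have the same order (Cor.~\ref{cor:equal}). Under additional growth conditions we obtain the optimal error exponent and allow unequal rates (Thm.~\ref{thm:ach} and \ref{thm:conv}). The proofs rest on a joint matching theorem that requires no pair of graphs to be matchable (Thm.~\ref{thm:partial}).

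\subsection{Correlated Stochastic Block Models}\label{sec:model}

The labeling $\sigma\in[k]^n$ is either uniform, or uniform among labelings with equal community sizes. Our results hold for both choices. Given $\sigma$, draw the parent graph $G$ from the SBM. For each $i\in[r]$, form $G_i'$ by keeping each edge of $G$ independently with probability $s_i\in(0,1]$. Let $\pi_1$ be the identity, let $\pi_2,\dots,\pi_r$ be independent uniform permutations of $[n]$, and let $G_i$ be $G_i'$ relabeled by $\pi_i$. An estimator sees $G_1,\dots,G_r$ and knows the parameters. Its task is to recover the permutations, or the communities of $G_1$.

All parameters may depend on $n$. Throughout the paper we assume that, for some constant $C_0$,
\begin{equation}\label{eq:standing}
2\le k=n^{o(1)},\qquad 0<q\le p\le C_0q,\qquad p=o(1).
\end{equation}
For $S\subseteq[r]$, let $\theta(S)=1-\prod_{i\in S}(1-s_i)$ be the probability that a parent edge appears in a graph of $S$. Put $\theta=\theta([r])$ and $\theta_i=\theta([r]\setminus\{i\})$, and define
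\begin{equation}\label{eq:parameters}
d=m\big(p+(k-1)q\big),\qquad I=m(\sqrt p-\sqrt q)^2,\qquad D_i=s_i\theta_id,\qquad
\lambda=\max\Big\{1,\frac{\log n}{\log(1/p)}\Big\}.
\end{equation}
We call $D_i$ the \emph{shared degree} of $G_i$. It is, to first order, the mean number of edges at a vertex of $G_i$ that also appear in another graph. Note that $\lambda=o(\log n)$, and that $\lambda=O(1)$ when $p\le n^{-\Omega(1)}$.

\subsection{Related work and our contribution}\label{sec:related}

The subsampling model was introduced for Erd\H{o}s--R\'enyi graphs in \cite{PG11}; see \cite{OGE16} for the SBM version. The exact matching threshold for two graphs was found in \cite{CK17,WXY22} for Erd\H{o}s--R\'enyi parents and in \cite{RS21,YC23} for SBM parents. For $p=\alpha\log m/m$ and $q=\beta\log m/m$, Yang and Chung \cite{YC23} proved that $r$ graphs allow exact community recovery if
\begin{equation}\label{eq:YC}
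\big(1-(1-s)^r\big)(\sqrt\alpha-\sqrt\beta)^2>1,\qquad s^2\big(\alpha+(k-1)\beta\big)>1,\qquad k=o(\log n).
\end{equation}
They showed that the first condition is necessary when $k=n^{o(1)}$. They left the true limit open and conjectured a weaker sufficient condition for $r=2$.

For two communities, logarithmic degree and constant $s$, the limit was found by Gaudio, R\'acz and Sridhar \cite{GRS22} for $r=2$, and by R\'acz and Zhang \cite{RZ24} for fixed $r$. The formula displayed above is theirs in that setting. The exact matching threshold in the same setting is due to \cite{RZ24} and, for Erd\H{o}s--R\'enyi parents, to Ameen and Hajek \cite{AH24}. These proofs begin by matching pairs of graphs almost exactly with the core estimator of \cite{CKMP19}, which needs $s^2d\to\infty$. McGregor and Sengupta \cite{MS24} reconstruct a dense graph from many noisy copies, also by matching pairs.

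Less is known about joint matching. Ameen and Hajek \cite{AH26} prove converse bounds for fixed $r$ by revealing the alignment of all graphs but one. They ask whether their bound for exact matching is tight beyond logarithmic degree. Vassaux and Massouli\'e \cite{VM25} solve the Gaussian version for fixed $r$. They note that the cycle decompositions used for two sparse graphs are not available for several permutations. Even and Ganassali \cite{EG25} allow $r$ to grow in the Gaussian version, with thresholds up to constant factors.

Our contribution is an achievability theory in which the degree $s^2d$ shared by a pair plays no role. Under \eqref{eq:standing}, we show that polynomially many graphs can be matched almost exactly, with no false match, once every shared degree $D_i$ is $\omega(\lambda)$. We combine this with vertex splitting and a final local vote, which are familiar from the single-graph problem \cite{MNS16,AS15,GMZZ17}. The result is a sharp limit for clustering in regimes where the gain over one graph is unbounded. The special case $r=2$ proves the conjecture of \cite{YC23} for $k=n^{o(1)}$. Our converses use the reduction of \cite{AH26} and the role of isolated vertices identified in \cite{GRS22}. All results are information-theoretic, and the estimators do not run in polynomial time.

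\section{Main Result}\label{sec:main}

Limits are taken as $n\to\infty$, and $\eta>0$ is an arbitrary constant. A task is \emph{possible} if some estimator succeeds with probability $1-o(1)$. It is \emph{impossible} if every estimator succeeds with probability $o(1)$.

\subsection{Joint graph matching}

\begin{theorem}[Almost exact matching without false matches]\label{thm:partial}
Assume \eqref{eq:standing}, $2\le r\le n^{O(1)}$, and
\begin{equation}\label{eq:shared}
\min_{i\in[r]}D_i=\omega(\lambda).
\end{equation}
There is an estimator that, with probability $1-n^{-\omega(1)}$, outputs for every $i$ the restriction of $\pi_i$ to a set of at least $(1-\eta)n$ vertices.
\end{theorem}

\begin{remark}\label{rem:necessary}
For $p\le n^{-\Omega(1)}$, condition \eqref{eq:shared} only asks that the shared degrees diverge. This cannot be weakened. If some $D_i$ is bounded, the conclusion fails for small $\eta$ (Appendix~\ref{app:conv}).
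\end{remark}

In the next two theorems all rates equal $s$, and $D=s(1-(1-s)^{r-1})d$ is the common shared degree. Exact matching means recovering all of $\pi_2,\dots,\pi_r$.

\begin{theorem}[Achievability for exact matching]\label{thm:match}
Assume \eqref{eq:standing}, equal rates, and $2\le r\le n^{O(1)}$. If $D\ge(1+\eta)\log(n\sqrt r)$, then exact matching is possible.
\end{theorem}

\begin{theorem}[Converse for exact matching]\label{thm:matchconv}
Assume \eqref{eq:standing}, equal rates, and $2\le r\le n^{O(1)}$. Assume also that $s=o(1)$ or $r=n^{o(1)}$. If $D\le(1-\eta)\log(n\sqrt r)$, then exact matching is impossible.
\end{theorem}

The expected number of vertices that share no edge, counted over all graphs, is about $rne^{-D}$. One might therefore expect the threshold $\log(nr)$. The true threshold is lower because a single such vertex in a graph can be matched by elimination. For $p=q$ and fixed $r$, Theorem~\ref{thm:match} shows that the exact matching converse of \cite{AH26} is tight whenever $p,s=o(1)$.

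\subsection{Community recovery}

Let $\ell(\hat\sigma,\sigma)$ be the fraction of mislabeled vertices of $G_1$, minimized over renamings of the communities. Exact recovery means $\ell=0$. Let $\risk=\inf_{\hat\sigma}\E\,\ell(\hat\sigma,\sigma)$, and define
\begin{equation}\label{eq:J}
J=\min\big\{\theta I,\ \ D_1+s_1(1-\theta_1)I\big\}.
\end{equation}
The first term is the exponent of the correctly aligned union. The second describes a vertex of $G_1$ that shares no edge and whose remaining edges point to a wrong community. The next two theorems place no restriction on the growth of $r$.

\begin{theorem}[Achievability for community recovery]\label{thm:ach}
Assume \eqref{eq:standing} and $J=\omega(\log k)$. Assume also that either \eqref{eq:shared} holds, or the rates are equal and $J=\omega(\lambda)$. Then
\[
\risk\le e^{-(1-o(1))J}+n^{-\omega(1)} .
\]
If moreover $J\ge(1+\eta)\log n$, then exact recovery is possible.
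\end{theorem}

\begin{theorem}[Converse for community recovery]\label{thm:conv}
Assume \eqref{eq:standing} and $J\le(1-\eta)\log n$. Then exact recovery is impossible, and
\[
\risk\ge \frac1{55k^2}\exp\big(-(1+o(1))J-O(\sqrt J)\big).
\]
\end{theorem}

Thus $\risk=e^{-(1+o(1))J}$ whenever both theorems apply.

\begin{corollary}\label{cor:equal}
Assume \eqref{eq:standing} and equal rates, and let $r\ge1$ and $s\in(0,1]$ be arbitrary sequences.
\begin{enumerate}
\item[(a)] Exact recovery is possible if $J\ge(1+\eta)\log n$, and impossible if $J\le(1-\eta)\log n$.
\item[(b)] If $k$ is fixed and $p\le n^{-\Omega(1)}$, then $\risk\to0$ if and only if $J\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Many graphs in the logarithmic regime}

\begin{corollary}\label{cor:log}
Let $p=\alpha\log m/m$ and $q=\beta\log m/m$ with constants $\alpha>\beta>0$, and let $2\le k=n^{o(1)}$. For any sequence $r$ and any common rate $s$, exact recovery is possible if both of
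\begin{gather*}
\big(1-(1-s)^r\big)(\sqrt\alpha-\sqrt\beta)^2,\\
s\big(1-(1-s)^{r-1}\big)\big(\alpha+(k-1)\beta\big)+s(1-s)^{r-1}(\sqrt\alpha-\sqrt\beta)^2
\end{gather*}
are at least $1+\eta$. It is impossible if one of them is at most $1-\eta$.
\end{corollary}

For $r=2$, the positive part is \cite[Conjecture~5]{YC23} in the range $k=n^{o(1)}$. The following examples lie beyond every fixed $r$. Both use the values of $p$ and $q$ in Corollary~\ref{cor:log}.

\begin{remark}[Recovery without pairwise overlap]
Let $\log n\ll k=n^{o(1)}$, $s=\gamma/k$ and $r\sim t/s$, for constants $\gamma,t>0$. The threshold becomes
\[
(1-e^{-t})\min\big\{(\sqrt\alpha-\sqrt\beta)^2,\ \gamma\beta\big\}=1 .
\]
Here one graph has $sI\to0$, and two graphs have $s^2d\to0$. Above the threshold, the collection nevertheless determines every label. Condition \eqref{eq:YC} needs $s$ of order at least $k^{-1/2}$, whereas the correct order with enough graphs is $k^{-1}$.
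\end{remark}

\begin{remark}[Very sparse side graphs]
Fix $k$ and $s_1$. Let the other graphs have average degrees that tend to infinity uniformly, however slowly, and suppose that $\sum_is_i\to\infty$. Then \eqref{eq:shared} holds and $J\sim\min\{I,s_1d\}$. To first order, exact recovery then needs only that the parent be above its own threshold and that $G_1$ have no isolated vertices.
\end{remark}

\section{Outline of Proof}\label{sec:outline}

\subsection{Notation}

In the analysis we name each vertex of $G_i$ by its label in $G$, so that $G_i=G_i'$. The estimators do not use these names. Let $V_a$ be community $a$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-n^{-\omega(1)}$. Every $|V_a|$ is w.o.p.\ within $m^{2/3}$ of $m$, and we condition on such a $\sigma$. The random variables attached to distinct vertex pairs are then independent.

We fix constants $\epsilon\in(0,0.01)$, $L=1+\log(1/\epsilon)$, $0<\delta\le\epsilon/(2L+4)$ and $\zeta\in(0,1]$. Implicit constants may depend on these and on $C_0$. If $X$ is a sum of independent indicators with mean $\mu$, then
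\begin{equation}\label{eq:chernoff}
\P(X\le\mu/2)\le e^{-\mu/8},\qquad \P(X\le z)\le\epsilon^{-z}e^{-(1-\epsilon)\mu}.
\end{equation}
Suppose that each event in a family is determined by a set of vertex pairs, and that the probabilities sum to $\mu$. Independence and a union bound give
\begin{equation}\label{eq:disjoint}
\P(\text{at least $t$ of the events, with disjoint sets of pairs, occur})\le(e\mu/t)^t .
\end{equation}

\subsection{Achievability for joint matching}\label{sec:joint}

In this subsection we assume the hypotheses of Theorem~\ref{thm:partial}.

Let $r_0$ be the first index with $s_1+\dots+s_{r_0}>L$, or $r_0=r$ if there is none. We call $G_1,\dots,G_{r_0}$ the \emph{backbone}. Let $U$ be its union, and let $\tau=s_1+\dots+s_{r_0}\le L+1$. Then
\begin{equation}\label{eq:backbone}
\theta\le\tau\le(L+2)\theta([r_0]),\qquad
\theta([r_0])\ge(1-\epsilon)\theta,\qquad
\theta([r_0]\setminus\{i\})\ge(1-\epsilon)\theta_i\quad(i\in[r]).
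\end{equation}

We first split the backbone into \emph{layers} of equal rate. Put $s_*=\min_is_i$, $s_0=s_*/(L+1)$ and $R_i=\lfloor s_i/s_*\rfloor$. For $i\le r_0$, keep each edge of $G_i$ with probability $(1-(1-s_0)^{R_i})/s_i\le1/2$. Place a kept edge in $R_i$ layers according to independent $\mathrm{Bern}(s_0)$ trials, conditioned on at least one success. This produces $R=\sum_{i\le r_0}R_i$ independent $s_0$-subsamples of $G$. Moreover:
\begin{quote}
(F) Given $G$ and the layers, each edge of $G$ lies in $G_i$ with probability at least $s_i/2$, independently over edges and over $i\in[r]$.
\end{quote}
Define
\[
\Delta=\epsilon nqRs_0/100,\qquad K=s_0\Delta,\qquad t_i=\zeta s_i\Delta .
\]
Since $Rs_0=\Theta(\tau)$ and $Rs_0\le\min\{1,\tau\}$, condition \eqref{eq:shared} gives
\begin{equation}\label{eq:scales}
\begin{gathered}
K=\omega(\lambda),\qquad \min_it_i=\omega(\lambda),\qquad 2\le r_0\le R\le1/s_0\le d,\\
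\Delta=\Theta(d\tau),\qquad \Delta\le d\tau,\qquad KR=\Theta(d\tau^2),\qquad KR\le\min\{1,\tau\}\Delta .
\end{gathered}
\end{equation}

\begin{definition}\label{def:alignment}
A \emph{copy} $(j,v)$ is a vertex $v$ in layer $j$. An \emph{alignment} is a family of disjoint sets of copies, called \emph{classes}. Each class must have at least $0.8R$ copies and at most one from each layer. For a set $T$ of copies, $\Gamma(T)$ is the set of classes joined to $T$ by an edge of a layer. A class $C$ is \emph{cohesive} if
\begin{equation}\label{eq:cohesive}
|\Gamma(T)\cap\Gamma(C\setminus T)|\ge K\min\{|T|,|C\setminus T|\}\qquad\text{for all }T\subseteq C .
\end{equation}
An alignment is \emph{valid} if all its classes are cohesive and any $y\le n/d^3$ classes contain at most $Ky/100$ adjacent pairs. A class is \emph{pure} if its copies belong to one vertex. An alignment is pure if all its classes are.
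\end{definition}

Validity can be checked from the data. Condition \eqref{eq:cohesive} compares a group of copies with all the others together, so it can hold even when two given layers have almost nothing in common. The central lemma says that validity forces correctness.

\begin{lemma}\label{lem:sound}
W.o.p., an alignment is valid if and only if it is pure and all its classes are cohesive.
\end{lemma}

An alignment with $X$ misplaced copies needs order $KX$ accidental coincidences between edges, and there are only $n^{O(X)}$ ways to misplace them. The difficulty is that one parent edge can appear in many layers and so serve many coincidences. For large $X$, we show that such reuse is concentrated on very few vertices. For small $X$, we use the local sparsity of both the parent and the aligned graph. Valid alignments also exist.

\begin{lemma}\label{lem:exist}
Fix $B\subseteq[n]$ with $N=|B|\ge\epsilon n/2$. W.o.p.\ there is a pure alignment of vertices of $B$ that has cohesive classes and at least $(1-\delta)NR$ copies.
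\end{lemma}

To attach the original graphs to an alignment, we use a version of the core argument of \cite{CKMP19,GRS22}.

\begin{lemma}\label{lem:pair}
W.o.p.\ the following holds for every $i\in[r]$. Let $f$ be an injection from a subset of $[n]$ to $[n]$ that moves some vertex. Then some moved vertex has fewer than $t_i$ of its edges in $G_i$ mapped by $f$ to edges of $U$. In particular, for $u\ne v$, fewer than $t_i$ vertices are adjacent both to $u$ in $G_i$ and to $v$ in $U$.
\end{lemma}

The estimator proceeds as follows.

\emph{Step 0: colors.} List all valid alignments and merge intersecting classes. By Lemma~\ref{lem:sound}, the merged classes correspond to distinct vertices. Color them independently, using each of six colors with probability $\epsilon$ and no color otherwise. In the analysis we color the remaining vertices in the same way, so the coloring is independent of the graphs. The later steps are run three times, with disjoint pairs of colors. Let $B$ and $B'$ be the two color sets of the current run. W.o.p.\ each contains $(1+o(1))\epsilon m$ vertices of every community.

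\emph{Step 1: seeds.} Among the valid alignments whose classes lie in $B$, choose one with the most copies, breaking ties at random. Its classes are the \emph{seeds}. Let $H$ be their adjacency graph. For each $i$, find a largest injection from a set of vertices of $G_i$ to the seeds under which every vertex of the domain has at least $t_i$ edges mapped to edges of $H$. Its image $B_i$ is the set of seeds \emph{located} in $G_i$.

\emph{Step 2: extension.} List the classes that can be added singly to the seed alignment so that it remains valid. For $w\notin B$, let $\Gamma_w$ be the set of seeds adjacent to such a class of $w$. Locate $w$ in $G_i$ at a vertex with at least $t_i$ neighbors in $\Gamma_w\cap B_i$, if there is one. Let $S_w$ be the set of indices $i$ for which this succeeds, and put
\[
W=\Big\{w\notin B:\ \sum_{i\in[r_0]\setminus S_w}s_i\le\delta\tau\Big\}.
\]

On the events of Lemmas~\ref{lem:sound} and \ref{lem:pair}, each step returns what it would return if it examined only correct candidates and checked only cohesion in place of validity. We always analyze this idealized output, \emph{without conditioning} on those two events, and add $n^{-\omega(1)}$ to the final error probability.

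\begin{lemma}\label{lem:locate}
Fix $B$ with $N=|B|\ge\epsilon n/2$.
\begin{enumerate}
\item[(a)] Step 1 depends only on the pairs inside $B$. W.o.p.\ its alignment has at least $(1-\delta)NR$ copies, and $|B_i|\ge(1-2\delta)N$ for every $i$.
\item[(b)] Condition on such an outcome. Each $S_w$ depends only on the pairs between $w$ and $B$. Uniformly in $w\notin B$ and $i\in[r]$,
\[
\P(w\notin W)\le e^{-\Omega(d\tau^2)},\qquad \P(i\notin S_w)=o(1).
\]
\end{enumerate}
Consequently, w.o.p., for all $a$ and $i$, all but $o(m)$ vertices $w\in V_a\setminus B$ satisfy $w\in W$ and $i\in S_w$.
\end{lemma}

Part (a), with $B=[n]$, gives Theorem~\ref{thm:partial}. To reach sharp constants we use the pairs outside $B$, which have played no role so far.

\emph{Link test.} Suppose that $v$ is located in the graphs of a set $S\subseteq[r_0]\setminus\{i\}$. A vertex $x$ of $G_i$ is accepted as $v$ if at least $t_i$ vertices $w\in W$ have $i\in S_w$, are adjacent to $x$ in $G_i$, and are adjacent to $v$ in a graph of $S\cap S_w$. By Lemma~\ref{lem:pair}, only $x=v$ can be accepted. To \emph{grow} from a vertex $v$ of $G_1$, start with $S=\{1\}$ and add backbone graphs as long as the test accepts a vertex. Appendix~\ref{app:match} derives Theorem~\ref{thm:match} from this test.

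\subsection{Community recovery}\label{sec:recovery}

For clustering we discard the graphs outside the backbone, so that $r=r_0\le n$. The second term of \eqref{eq:J} equals $s_1I+s_1\theta_1(d-I)$, and
\begin{equation}\label{eq:dI}
d-I=m\big(2\sqrt{pq}+(k-2)q\big)\ge d/C_0 .
\end{equation}
By \eqref{eq:backbone}, this preserves \eqref{eq:shared} and leaves at least a fraction $1-\epsilon$ of $J$.

\emph{Step 3: reference labels.} Cluster $W\cap B'$ using its internal edges. Label the rest of $W$ using their edges to $W\cap B'$. Let $W^*=\{w\in W\setminus B':1\in S_w\}$.

\begin{lemma}\label{lem:labels}
Suppose that $\theta I=\omega(\log k)$. Step 3 can be carried out using only pairs that meet $B\cup B'$, so that w.o.p.\ its labeling $\tilde\sigma$ of $W^*$ has $o(m)$ errors, after renaming. Moreover, w.o.p.\ $|W^*\cap V_a|=(1-2\epsilon+o(1))m$ for every $a$.
\end{lemma}

\emph{Step 4: vote.} Suppose that a vertex $v$ of $G_1$ is located in the graphs of $S\ni1$. Let $Y_w$ indicate that $vw$ is an edge of a graph of $S\cap S_w$. The \emph{$S$-vote} chooses a community $a$ that maximizes
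\begin{equation}\label{eq:score}
\Lambda_a=\sum_{w\in W^*\setminus\{v\}:\ \tilde\sigma_w=a}\Big(Y_w\log\frac pq-\theta(S\cap S_w)(p-q)\Big).
\end{equation}
The link test decides which $S$ is used, so we must control the vote and the test together. For $S'$ disjoint from $S$, let $Z(S,S')$ count the vertices $w\in W^*$ that are adjacent to $v$ both in a graph of $S\cap S_w$ and in a graph of $S'\cap S_w$.

\begin{lemma}\label{lem:vote}
Condition on the pairs that meet $B\cup B'$ and on an outcome of Steps 1--3 as in Lemma~\ref{lem:labels}. Let $v\notin B\cup B'$. Fix disjoint sets $S\ni1$ and $S'$ such that $\theta(S\cap S_w)\ge(1-\epsilon)\theta(S)$ for all $w\in W^*$. Then, for $z\ge0$,
\[
\P\big(\text{the $S$-vote errs},\ Z(S,S')\le z\big)\le
k\epsilon^{-z}\exp\Big(-(1-5\epsilon)\theta(S)\big[I+(\theta(S')-\delta\tau)_+(d-I)\big]\Big).
\]
\end{lemma}

A concavity argument shows that the worst sets are $S=\{1\}$ and $S=[r]$. They give the two terms of \eqref{eq:J}. Appendix~\ref{app:ach} completes the proof of Theorem~\ref{thm:ach}.

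\subsection{Impossibility}

For Theorem~\ref{thm:matchconv}, we find many pairs of vertices that lie in the same graph and community and share no edge with the other graphs (Appendix~\ref{app:matchconv}). For Theorem~\ref{thm:conv}, we show that a vertex is \emph{erased} with probability about $e^{-J}$. This means that its neighborhood in $G_1$ is drawn independently of its label and of the side graphs. Two erased vertices from different communities cannot be told apart (Appendix~\ref{app:conv}).

\section{Conclusion and Open Problems}

Under \eqref{eq:standing}, we found the exact recovery threshold for any number of correlated SBMs with a common sampling rate. Under \eqref{eq:shared}, the same threshold holds for unequal rates. What matters is the overlap of each graph with the union of the others. Several questions remain.

\begin{itemize}
\item \textbf{Bounded shared degree:} Theorem~\ref{thm:ach} does not cover side graphs with $D_i=O(1)$. Such graphs cannot be matched almost exactly, but many of them might still change the threshold for a denser $G_1$.
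\item \textbf{Other parameter ranges:} We do not treat constant $p$ or polynomial $k$. The converse for exact matching also leaves out constant $s$ with polynomial $r$.
\item \textbf{Efficient algorithms:} The search for valid alignments is exhaustive. We do not know whether any polynomial-time algorithm can use the side graphs when $s^2d\to0$.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:partial}}\label{app:partial}

\subsection{Proof of Lemma \ref{lem:sound}}

We establish three events that hold w.o.p., and then argue deterministically.

\emph{1) Local sparsity.} The first event is the following.
\begin{quote}
(E1) Every nonempty set $Q$ of at most $2n/d^3$ vertices contains a vertex $u$ such that at most $K/100$ neighbors of $u$ in $G$ have a neighbor in $Q\setminus\{u\}$.
\end{quote}
Suppose that this fails for a set $Q$ of size $y$. At each vertex with $j\ge2$ neighbors in $Q$, pair its edges to $Q$ into $\lfloor j/2\rfloor\ge j/3$ paths of length two. This gives at least $Ky/300$ paths with both ends in $Q$. Each edge lies in at most two of them, so $Ky/900$ of them are edge-disjoint. The expected number of such paths is at most $y^2np^2$. Since $d^2\le(2n/y)^{2/3}$, \eqref{eq:disjoint} bounds the failure probability at size $y$ by
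\[
\binom ny\Big(O\Big(\frac{yd^2}{nK}\Big)\Big)^{Ky/900}\le\Big(\frac{en}y\Big)^y\Big(\frac yn\Big)^{Ky/2700}=\Big(\frac yn\Big)^{\omega(y)} .
\]
We have $(y/n)^y\le1/n$ for $1\le y\le n/e$. Hence (E1) holds w.o.p.

If $y\le n/d^3$ vertices spanned more than $Ky/100$ edges, they would contain a subgraph of minimum degree above $K/100$, contrary to (E1). Distinct pure classes belong to distinct vertices. So (E1) proves the ``if'' part of the lemma.

\emph{2) Reuse of edges.} For a set $T$ of layers, let $g_T(e)$ be the number of layers in $T$ that contain $e$. For a constant integer $M\ge4$, put
\[
h_u(T)=\sum_wg_T(uw)\mathbf 1\{g_T(uw)\ge M\}.
\]
Let $\kappa=K/1000$. Call $u$ \emph{defective} if $h_u(T)>\kappa|T|$ for some $T$. For a suitable $M$, the second event is:
\begin{quote}
(E2) At most $2n/d^8$ edges of $G$ meet defective vertices.
\end{quote}
Let $|T|=t\ge1$, $x=ts_0\le1$ and $z=e^2/\sqrt x$. For $j\ge1$ we have $\P(g_T(uw)=j)\le px^j/j!$. Therefore
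\[
\E z^{h_u(T)}\le\exp\Big(np\sum_{j\ge M}\frac{(zx)^j}{j!}\Big)\le\exp\Big(npx^2\sum_{j\ge M}\frac{e^{2j}}{j!}\Big)\le e^{\kappa t}.
\]
The last step holds for large $M$ because $npx^2\le npRs_0^2t=O(Kt)$. Markov's inequality gives $\P(h_u(T)>\kappa t)\le(e/z)^{\kappa t}\le(x/e)^{\kappa t/2}$. There are at most $(e/x)^t$ sets of size $t$, and $(ts_0/e)^t$ decreases on $1\le t\le1/s_0$. Thus
\[
\P(u\text{ is defective})\le R(s_0/e)^{\kappa/2-1}=d^{-\omega(1)} .
\]
For the last step, recall that $R\le d$. If $K\le\sqrt d$, then $s_0=O(d^{-1/4})$. If $K>\sqrt d$, the factor $e^{-\kappa/2}$ suffices.

Finner's inequality \cite{Fin92} states that if each of some independent variables affects at most two events of a family, then the probability of their intersection is at most the product of the square roots of their probabilities. Each pair affects the defectiveness of two vertices only. With $y_0=\lceil n/d^{10}\rceil$, the probability that $y_0$ vertices are defective is therefore at most
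\[
\binom n{y_0}d^{-\omega(y_0)}=d^{-\omega(y_0)}=n^{-\omega(1)},
\]
since $d^{y_0}\ge n^{1/20}$. By \eqref{eq:disjoint}, the probability that some $y_0$ vertices meet $y_0d^2$ edges is at most $\binom n{y_0}(eC_0/d)^{y_0d^2}=n^{-\omega(1)}$. If $y_0=1$, there is thus w.o.p.\ no defective vertex. Otherwise $y_0d^2\le2n/d^8$. This proves (E2).

\emph{3) Coincidences.} In an alignment, a vertex \emph{owns} a class if the class has more than $R/2$ copies of it. A vertex owns at most one class. A copy in a class is \emph{stray} unless it is a copy of the owner. The \emph{skeleton} of the alignment records the strays, their partition into classes, and the owners of these classes where they exist. There are at most $n^{6X}$ skeletons with $X$ strays.

Suppose that a class contains $(i,w)$ and also a copy from layer $j$. The skeleton determines the vertex $\nu_j(i,w)$ of the second copy. Indeed, either $(i,w)$ is a recorded stray or $w$ owns the class, so the strays and the owner of the class are known. The second copy is the stray of this class in layer $j$ if there is one, and a copy of the owner otherwise.

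Fix a skeleton with $X\ge1$ strays. A \emph{candidate} consists of a stray $(i,u)$, a vertex $w\ne u$ and a layer $j\ne i$, such that $u'=\nu_j(i,u)$ and $w'=\nu_j(i,w)$ are defined and $u'\notin\{u,w'\}$. It is a \emph{coincidence} if $uw$ is an edge of layer $i$ and $u'w'$ is an edge of layer $j$. If the two pairs differ, this has probability at most $p^2s_0^2$. If they agree, then $w=u'$ and the probability is at most $ps_0^2$. The probabilities sum to at most
\[
XR(np^2+p)s_0^2=O(pKX).
\]
By \eqref{eq:disjoint}, there are $KX/(32M)$ coincidences on disjoint parent edges with probability at most $(O(p))^{KX/(32M)}$. This is $n^{-\omega(X)}$, since $p\to0$ and $K=\omega(\lambda)$. A union bound gives the third event:
\begin{quote}
(E3) No skeleton with $X\ge1$ strays has $KX/(32M)$ coincidences on disjoint parent edges.
\end{quote}

\emph{4) Conclusion.} Assume (E1)--(E3), and suppose that a valid alignment has $X\ge1$ strays. A \emph{cell} is a nonempty set consisting of all copies of one vertex in one class. Let $C$ be an impure class with $x_C$ strays. There is a union $T_C$ of cells of strays with
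\[
\min\{|T_C|,|C\setminus T_C|\}\ge x_C/3 .
\]
If $C$ has an owner, take all strays. Otherwise every cell has size at most $R/2\le5|C|/8$. In that case take a cell of size at least $|C|/3$ if there is one, and otherwise add cells until their total size first reaches $|C|/3$.

By \eqref{eq:cohesive}, there are at least $KX/3$ ordered pairs $(C,C')$ with $C$ impure and $C'\in\Gamma(T_C)\cap\Gamma(C\setminus T_C)$. For each, choose an edge from $T_C$ to $C'$ and an edge from $C\setminus T_C$ to $C'$. Their ends in $C$ belong to different vertices, so they form a coincidence. We call it the \emph{witness} of $(C,C')$.

Suppose first that $X\le n/d^3$. There are at most $X$ impure classes. By validity, at most $KX/50$ of the ordered pairs have $C'$ impure. In each other pair, $C'$ belongs to one vertex $w$, which is adjacent in $G$ to two distinct vertices with cells in $C$. The impure classes have at most $2X$ cells in total. Order the vertices of these cells by repeatedly removing the vertex supplied by (E1). Charge $(C,C')$ to the cell in $C$ of whichever of the two vertices is removed first. Since $w$ determines $C'$, each cell is charged at most $K/100$ times. The number of ordered pairs is then at most $KX/50+KX/50<KX/3$, a contradiction.

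Now suppose that $X>n/d^3$. For a parent edge $e$, let $g(e)$ count the layers that contain $e$ and in which an end of $e$ is stray. All layers in which both ends lie in classes and neither is stray give the same pair of classes. So $e$ occurs in at most $\min\{2g(e)+2,2R\}$ witnesses.

Discard the witnesses that use an edge at a defective vertex. By (E2), there are at most $4Rn/d^8\le X$ of them. Next, let $T_u$ be the set of layers in which $u$ is stray. We have $g(uw)\le g_{T_u}(uw)+g_{T_w}(uw)$. If $g(uw)\ge2M$, the larger term is at least $M$ and at least $g(uw)/2$. Summing over edges with no defective end gives
\[
\sum_{e:\ g(e)\ge2M}g(e)\le2\sum_{u\text{ not defective}}h_u(T_u)\le KX/500 .
\]
Discard the at most $4KX/500$ witnesses that use these edges. At least $KX/4$ witnesses remain, and each of their edges occurs in at most $4M$ witnesses. A greedy choice gives $KX/(32M)$ witnesses on disjoint parent edges, contrary to (E3). \qed

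\subsection{Proof of Lemma \ref{lem:exist}}

Arrange the copies of vertices of $B$ in an array, with a row for each vertex and a column for each layer. The surviving copies of a row form its class. Put $\delta_1=\delta/50$, and repeat the following operation.

Choose a class $C$ and a set $T\subset C$ with $|T|\le|C|/2$ that violate \eqref{eq:cohesive}. Mark the copies of $T$ and remove them. Then delete every row with more than $R/10$ marks and every column with more than $N/10$ marks.

Stop when there is no violation, or when the set $\mathcal X$ of marked copies has size at least $\delta_1NR$. In either case $|\mathcal X|\le2\delta_1NR$. So at most $20\delta_1N$ rows and $20\delta_1R$ columns have been deleted. At least $(1-\delta)NR$ copies survive, and every surviving class has at least $0.8R$ copies. It remains to rule out $|\mathcal X|\ge\delta_1NR$.

The set $\mathcal X$ determines the deleted rows and columns. It has at most $0.6R$ copies in each row and at most $N/10+1$ in each column. Call $(w,i,w',j)$ \emph{admissible} if $(i,w)$ is marked, the copies $(j,w)$, $(i,w')$ and $(j,w')$ are unmarked, and neither row $w'$ nor column $j$ is deleted. For each marked $(i,w)$ there are at least $R/3$ choices of $j$, and then at least $N/2$ choices of $w'$.

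Call a pair $ww'$ \emph{active} if it is an edge of exactly the layers $i$ and $j$, for some admissible $(w,i,w',j)$. Just before $(i,w)$ was marked, all four copies were present. Thus the class of $w'$ was counted on the left of the violated inequality \eqref{eq:cohesive}. It follows that fewer than $K|\mathcal X|$ pairs are active.

Now fix a possible set $\mathcal X$. Pairs are active independently. A pair and two layers come from at most one admissible tuple, since exactly one of the four copies is marked. Also $(1-s_0)^R\ge1/4$. The expected number of active pairs is therefore at least
\[
|\mathcal X|\cdot\frac R3\cdot\frac N2\cdot\frac{qs_0^2}4\ge2K|\mathcal X| .
\]
By \eqref{eq:chernoff} and a union bound over $\mathcal X$, the failure probability is at most $2^{NR}e^{-K\delta_1NR/4}=n^{-\omega(1)}$. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

Suppose that $f$ moves $X$ vertices, each with at least $t_i$ edges mapped into $U$. There are at most $n^{2X}$ choices of these vertices and their images. Extend $f$ by the identity to all vertices that are neither moved nor images of moved vertices.

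At least $t_iX/2$ pairs $e$ meet a moved vertex and satisfy $e\in G_i$ and $f(e)\in U$. At most $X/2$ of them have $f(e)=e$. Every pair lies in at most two sets of the form $\{e,f(e)\}$. So at least $t_iX/8$ of these sets have size two and are disjoint. There are at most $Xn$ possible $e$, each with probability at most $p^2s_i\tau$. Since $np^2s_i\tau=O(pt_i)$, \eqref{eq:disjoint} gives the bound $(O(p))^{t_iX/8}=n^{-\omega(X)}$. Sum over $f$, $X$ and $i$.

For the last assertion, let $f$ send $u$ to $v$ and fix their common neighbors. \qed

\subsection{Proof of Lemma \ref{lem:locate}}

Two classes have at least $0.6R$ layers in common. So two fixed pure classes of distinct vertices are adjacent with probability at least
\begin{equation}\label{eq:adjacent}
q\big(1-(1-s_0)^{0.6R}\big)\ge0.4qRs_0\ge20\Delta/N .
\end{equation}

(a) The cohesion of a pure alignment on $B$ depends only on pairs inside $B$. By Lemma~\ref{lem:exist}, the seed alignment w.o.p.\ has $(1-\delta)NR$ copies or more, and hence at least $(1-\delta)N$ classes. By Lemma~\ref{lem:pair}, $B_i$ is the $t_i$-core of $G_i\cap H$. This is what remains after repeatedly removing vertices of degree less than $t_i$.

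Let $y=\lceil\delta N\rceil$. Fix a pure alignment on $B$ with at least $(1-\delta)N$ classes, and fix $y$ of its classes. By \eqref{eq:adjacent}, these belong to at least $18y\Delta$ adjacent pairs in expectation. The number is less than $8y\Delta$ with probability at most $e^{-2y\Delta}$. There are at most $2^{NR+N}$ choices, and $\Delta\ge KR$. So w.o.p.\ every set of $y$ seeds meets at least $8y\Delta$ edges of $H$.

Condition on $G$, the layers and the choice of seeds. By (F), a given set of $y$ seeds meets at most $2ys_i\Delta$ edges of $G_i\cap H$ with probability at most $e^{-ys_i\Delta/2}\le e^{-yK/2}$. W.o.p.\ this happens for no set and no $i$. If $y$ seeds were removed in forming the core, the first $y$ would meet fewer than $yt_i\le ys_i\Delta$ edges. Hence $|B_i|\ge(1-2\delta)N$.

(b) Adding a class cannot destroy the cohesion of the seeds. So the classes listed for $w$ are its pure classes that are cohesive relative to the seeds. They depend only on the pairs between $w$ and $B$, and so does $S_w$.

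All but $5\delta R$ layers contain copies of at least $0.8N$ seeds. Start with the copies of $w$ in these layers. Repeatedly remove the smaller side of a split that violates \eqref{eq:cohesive}, until there is none or more than $R/10$ copies have been removed. If at most $R/10$ copies are removed, a cohesive class remains.

Otherwise the removed set $T$ has $R/10<|T|\le0.6R$, at least $R/3$ copies remain, and fewer than $K|T|$ seeds are adjacent both to $T$ and to the remainder. Two of the starting layers have at least $0.6N$ seeds in common. For fixed $T$, the expected number of such seeds is therefore at least $|T|(R/3)(0.6N)qs_0^2/4\ge2K|T|$. This case has probability at most $2^Re^{-KR/40}$.

By \eqref{eq:adjacent} and \eqref{eq:chernoff}, every pure class of $w$ has at least $8\Delta$ neighbors in $B_i$, except with probability $2^Re^{-2\Delta}$. Given $G$ and the layers, (F) shows that the events $i\notin S_w$ are independent. Each has probability at most $e^{-s_i\Delta/2}$ when $|\Gamma_w\cap B_i|\ge8\Delta$. Hence $\P(i\notin S_w)=o(1)$. A union bound over the sets of backbone graphs of total rate above $\delta\tau$ gives
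\[
\P(w\notin W)\le2^Re^{-KR/40}+r_02^Re^{-2\Delta}+2^{r_0}e^{-\delta\tau\Delta/2}=e^{-\Omega(d\tau^2)},
\]
by \eqref{eq:scales}. The final assertion follows from independence over $w$, a Chernoff bound, and $m=n^{1-o(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:partial}}

Run Step 1 with $B=[n]$ and $\delta\le\eta/4$. By Lemmas~\ref{lem:sound} and \ref{lem:pair}, w.o.p.\ all seeds are located correctly. This gives $\pi_i$ on $B_1\cap B_i$, which has at least $(1-4\delta)n$ vertices by Lemma~\ref{lem:locate}(a). \qed

\section{Proof of Theorem \ref{thm:match}}\label{app:match}

Condition \eqref{eq:shared} holds because $D\ge\log n=\omega(\lambda)$. Choose $\epsilon$ with $(1-6\epsilon)(1+\eta)>1$. With equal rates, $\theta_1\ge\theta/2=\Omega(\tau)$. We may therefore choose $\delta$ and $\zeta$ with $2\delta\tau\le\epsilon\theta_1$ and $t_1\log(1/\epsilon)\le\epsilon D$. By passing to subsequences, it suffices to treat the cases in which $r_0\to\infty$ or $r_0$ is constant.

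\emph{Case 1: $r_0\to\infty$.} Here $d\tau^2=\Theta(r_0D)=\omega(\log n)$. By Lemma~\ref{lem:locate}, w.o.p.\ $W=[n]\setminus B$ in every run. In particular, all $n$ vertices are represented by classes in Step 0. For each $v\in W$ and $i\in[r]$, apply the link test with $S=(S_v\cap[r_0])\setminus\{i\}$.

Condition on the pairs that meet $B$, and on the conclusions of Lemma~\ref{lem:locate}. For $w\in W$, \eqref{eq:backbone} gives $\theta(S\cap S_w)\ge(1-\epsilon)\theta_1-2\delta\tau$. The count in the test of the correct vertex is thus a sum of independent indicators with mean at least $(1-4\epsilon)D$. This remains true if one term is omitted. By \eqref{eq:chernoff}, the test fails with probability at most $e^{-(1-6\epsilon)D}$.

For distinct $u$ and $v$, some run has $u,v\notin B$. Their counts in this run are independent once the pair $uv$ is omitted. So the probability that some graph has two vertices that are located in no run is at most
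\[
rn^2e^{-2(1-6\epsilon)D}+n^{-\omega(1)}=o(1).
\]
A single remaining vertex in a graph is located by elimination.

\emph{Case 2: $r_0$ is constant.} Decrease the constants so that $\delta<1/r_0$ and $r_0t_1\log(1/\epsilon)\le\epsilon D$. Every $w\in W$ is then located in the entire backbone. Grow from each vertex $v$ of $G_1$, and consider a run with $v\notin B$. Suppose that the growth stops at $S\ne[r_0]$, and let $S'=[r_0]\setminus S$. Then at most $r_0t_1$ vertices of $W$ are adjacent to $v$ both in a graph of $S$ and in a graph of $S'$.

The function $(1-(1-s)^j)(1-(1-s)^{r_0-j})$ is concave on $1\le j\le r_0-1$ and has equal values at the ends. Thus $\theta(S)\theta(S')\ge s(1-\epsilon)\theta_1$. For fixed $S$, the count above has mean at least $(1-4\epsilon)D$. The growth therefore fails with probability at most $2^{r_0}e^{-(1-6\epsilon)D}=o(1/n)$. So the backbone is matched exactly with probability $1-o(1)$. For $i>r_0$, apply the link test with $S=[r_0]$ and finish as in Case 1. \qed

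\section{Proof of Theorem \ref{thm:matchconv}}\label{app:matchconv}

Reveal $\sigma$. Call $v$ \emph{isolated in $G_i$} if none of its edges in $G_i$ appears in another graph. Given the other aligned graphs, pairs belong to $G_i$ independently. The probability is $s$ for an edge of their union. For any other pair it is $xs(1-\theta_i)/(1-x\theta_i)\le s$, where $x\in\{p,q\}$ is the parent edge probability.

For $s<1$, the likelihood of $\pi_i$ is thus proportional to the product of the corresponding odds over the edges of $G_i$. Exchanging two isolated vertices of the same community does not decrease this product. For $s=1$, isolated vertices have no edges, and the exchange leaves the likelihood unchanged.

After passing to a subsequence, either $r=n^{o(1)}$, or $s\to0$ and $r\to\infty$. Let $\mathcal I=\{2\}$ in the first case and $\mathcal I=\{2,\dots,r\}$ in the second. Let $Y$ count the choices of $i\in\mathcal I$ and $\{u,v\}\subseteq V_1$ with both vertices isolated in $G_i$. The true permutations have posterior probability at most $1/(Y+1)$. Every estimator therefore succeeds with probability at most $\P(Y<y)+1/y$, for each $y$. It suffices to show that $Y\to\infty$ in probability.

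A vertex of $V_1$ is isolated in $G_i$ with probability $\rho=e^{-(1+o(1))D}$. Isolation events at a bounded number of distinct vertices factorize up to $1+O(p)$, because two vertices have only one pair in common. Hence
\[
\E Y=(1+o(1))|\mathcal I|m^2\rho^2/2\to\infty .
\]
A parent edge prevents isolation in at least one of $G_i$ and $G_j$ with probability $2s\theta_1-s^2$. In the second case $ds^2=Ds/\theta_1=o(\log n)$, so a vertex is isolated in both graphs with probability at most $\rho^2n^{o(1)}$.

Split $\E Y^2$ into terms whose vertex pairs are disjoint, are equal in the same graph, share one vertex in the same graph, or overlap in different graphs. This gives
\[
\frac{\E Y^2}{(\E Y)^2}\le1+o(1)+\frac1{\E Y}+O\Big(\frac1{|\mathcal I|m\rho}\Big)+\frac{n^{o(1)}}m=1+o(1),
\]
where we used $(|\mathcal I|m\rho)^2\ge|\mathcal I|m^2\rho^2\to\infty$. Chebyshev's inequality completes the proof. \qed

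\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

As in Section~\ref{sec:recovery}, we take $r=r_0$. We use repeatedly that, for $w\in W$ and $S\subseteq[r]$,
\begin{equation}\label{eq:visible}
\theta(S\cap S_w)\ge\theta(S)-\delta\tau .
\end{equation}

\subsection{Proof of Lemma \ref{lem:labels}}

Condition on the pairs that meet $B$, and on the conclusions of Lemma~\ref{lem:locate}. These give the stated size of $W^*\cap V_a$. They also give $|W\cap B'\cap V_a|=(1+o(1))m'$, where $m'=\epsilon m$.

A parent edge between $w,w'\in W$ is seen in a graph of $S_w\cap S_{w'}$ with the known probability $\theta(S_w\cap S_{w'})\ge\theta-2\delta\tau\ge\theta/2$. Thin the edges so seen to make this probability exactly $\theta/2$. We obtain an SBM on $W$ with parameters $p'=\theta p/2$ and $q'=\theta q/2$.

Choose any partition of $W\cap B'$ into $k$ parts, of sizes in $[m'/2,2m']$, with the following property. For every subset $Q$ with $|Q|\le2m'$, the number of edges in $Q$ is within $(p'-q')m'^2/1000$ of its expectation under that partition. For the true partition and a fixed $Q$, Bernstein's inequality bounds the failure probability by $e^{-\Omega(m\theta I)}$. There are $e^{O(m\log k)}$ sets $Q$, so the true partition qualifies w.o.p.

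Let $Q$ be a part of either the true or the chosen partition. Comparing the two expectations shows that the other partition separates at most $m'^2/500$ pairs of $Q$. If the largest piece of $Q$ under the other partition misses $z$ vertices, then at least $|Q|z/2$ pairs are separated. Hence $z\le m'/100$. The parts of the two partitions are therefore in bijection, and each part has at most $m'/100$ vertices outside its partner.

Select $\lfloor m'/2\rfloor$ vertices from each chosen part. Assign $w\in W\setminus B'$ to a part in which it has the most selected neighbors. The expected count for the correct part exceeds every other by at least $(p'-q')m'/3$. The variance of each difference is at most $p'm'$. By Bernstein's inequality, $w$ is mislabeled with probability at most $ke^{-\Omega(\theta I)}=o(1/k)$. These events are conditionally independent, so w.o.p.\ there are $o(m)$ errors. \qed

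\subsection{Proof of Lemma \ref{lem:vote}}

Let $a=\sigma_v$ and $b\ne a$. Markov's inequality gives
\[
\P\big(\Lambda_b\ge\Lambda_a,\ Z(S,S')\le z\big)\le\epsilon^{-z}\,\E\big[e^{(\Lambda_b-\Lambda_a)/2}\epsilon^{Z(S,S')}\big].
\]
The expectation factorizes over $w\in W^*\setminus\{v\}$. Let $p_w$ be the parent edge probability of $vw$, and put $x_w=\theta(S\cap S_w)$ and $y_w=\theta(S'\cap S_w)$. Define
\[
(g_w,h_w)=\begin{cases}
(\sqrt{q/p},\ (p-q)/2)&\text{if }\tilde\sigma_w=a,\\
(\sqrt{p/q},\ -(p-q)/2)&\text{if }\tilde\sigma_w=b,\\
(1,0)&\text{otherwise.}
\end{cases}
\]
The factor of $w$ is $e^{x_wh_w}\big(1-p_wx_w+p_wx_wg_w(1-(1-\epsilon)y_w)\big)$. Its logarithm is at most
\begin{equation}\label{eq:factor}
x_w\big[h_w+p_w(g_w-1)\big]-(1-\epsilon)x_wy_wp_wg_w .
\end{equation}
For a correctly labeled $w\in V_a\cup V_b$, the bracket equals $-\frac12(\sqrt p-\sqrt q)^2$, and $p_wg_w=\sqrt{pq}$. For any other correctly labeled $w$, the bracket is zero and $p_wg_w=q$. A wrong label changes the bracket by at most $(p-q)|g_w-1|=O((\sqrt p-\sqrt q)^2)$. The $o(m)$ mislabeled vertices thus contribute at most $o(\theta(S)I)$ in total.

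Each community has $(1-2\epsilon+o(1))m$ correctly labeled vertices. Also $x_w\ge(1-\epsilon)\theta(S)$, and $y_w\ge(\theta(S')-\delta\tau)_+$ by \eqref{eq:visible}. Sum \eqref{eq:factor} over $w$, use \eqref{eq:dI}, and take a union bound over $b$. \qed

\subsection{Proof of Theorem \ref{thm:ach}}

First assume \eqref{eq:shared}. Lemma~\ref{lem:labels} applies because $\theta I\ge J=\omega(\log k)$. We show that in each run a vertex $v\notin B\cup B'$ is mislabeled with probability at most
\begin{equation}\label{eq:goal}
e^{-(1-8\epsilon)J}+n^{-\omega(1)} .
\end{equation}
By passing to subsequences, we may assume that one of the following cases holds.

\emph{Case 1: $\theta_1\le\epsilon s_1$.} Then $J\le\theta I\le(1+\epsilon)s_1I$. Use the $\{1\}$-vote. Lemma~\ref{lem:vote} always applies to $S=\{1\}$, because $1\in S_w$ on $W^*$. With $S'=\emptyset$ and $z=0$, it bounds the error probability by
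\begin{equation}\label{eq:single}
ke^{-(1-5\epsilon)s_1I},
\end{equation}
which gives \eqref{eq:goal}.

\emph{Case 2: $\theta_1>\epsilon s_1$, and either $s_1=o(\tau)$ or $J=o(d\tau^2)$.} Here $\theta_1=\Theta(\tau)$. Using \eqref{eq:dI}, choose $\delta$ and $\zeta$ so that
\[
2\delta\tau\le\epsilon\theta_1,\qquad t_1\log(1/\epsilon)\le\epsilon s_1\theta_1(d-I).
\]
For every $u\in W$, apply the link test to $G_1$ with the set $S_u\setminus\{1\}$. If the vertex $v$ of $G_1$ is accepted, then $u=v$, and we use the $(S_v\cup\{1\})$-vote. Otherwise we use the $\{1\}$-vote. Note that $S_v$ is fixed by the conditioning in Lemma~\ref{lem:vote}. An error requires one of three events.

(i) $v\notin W$ and the $\{1\}$-vote errs. By Lemma~\ref{lem:locate}(b) and \eqref{eq:single}, this has probability at most
\[
k\exp\big(-\Omega(d\tau^2)-(1-5\epsilon)s_1I\big)\le ke^{-(1-5\epsilon)J}.
\]
Here we used that $d\tau^2=\omega(D_1)$ or $d\tau^2=\omega(J)$.

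(ii) $v\in W$ and the $(S_v\cup\{1\})$-vote errs. By \eqref{eq:visible}, this set $S$ satisfies the hypothesis of Lemma~\ref{lem:vote} and has $\theta(S)\ge(1-\epsilon)\theta$. The probability is at most $ke^{-(1-6\epsilon)\theta I}$.

(iii) $v\in W$, the link test fails, and the $\{1\}$-vote errs. Then $Z(\{1\},S')\le t_1$ for $S'=S_v\setminus\{1\}$. Since $\theta(S')-\delta\tau\ge(1-\epsilon)\theta_1$, Lemma~\ref{lem:vote} bounds the probability by
\[
k\exp\big(-(1-7\epsilon)[s_1I+s_1\theta_1(d-I)]\big).
\]
Together these give \eqref{eq:goal}.

\emph{Case 3: $s_1=\Omega(\tau)$ and $J=\Omega(d\tau^2)$.} Choose $\delta$ and $\zeta$ so that
\[
\delta\tau\le\epsilon s_1,\qquad\delta d\tau^2\le\epsilon J,\qquad\zeta d\tau^2\log(1/\epsilon)\le\epsilon J .
\]
By \eqref{eq:visible}, Lemma~\ref{lem:vote} then applies to every $S\ni1$. Grow from $v$, and use the $S$-vote for the final set $S$. With $S'=[r]\setminus S$, the stopping rule gives $Z(S,S')\le\sum_{i\in S'}t_i\le\zeta d\tau^2$. We claim that for every $S\ni1$,
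\begin{equation}\label{eq:concave}
\theta(S)\big[I+\theta(S')(d-I)\big]\ge J .
\end{equation}
By continuity we may assume $\theta<1$. Put $x=1-\theta(S)\in[1-\theta,1-s_1]$. Then $\theta(S')=1-(1-\theta)/x$, and the left side equals
\[
(1-x)I+\Big(2-\theta-x-\frac{1-\theta}x\Big)(d-I).
\]
This is concave in $x$, and its values at the two ends are the two terms of \eqref{eq:J}. This proves \eqref{eq:concave}. Lemma~\ref{lem:vote} and a union bound over $S$ now give an error probability of at most $2^rke^{-(1-7\epsilon)J}$. By \eqref{eq:scales}, $r\le R=o(d\tau^2)=o(J)$. So \eqref{eq:goal} holds.

It remains to combine the runs. Each reference set $W^*$ is located in $G_1$, covers a fraction $1-2\epsilon+o(1)$ of every community, and has $o(m)$ wrong labels. The overlaps of these sets therefore identify the community names of the three runs. Give each vertex the majority of its three labels, breaking ties arbitrarily. Every vertex lies outside $B\cup B'$ in at least two runs. Its error probability is thus at most twice \eqref{eq:goal}. Since $\epsilon$ is arbitrary, the bound on $\risk$ follows.

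Now suppose that the rates are equal and $J=\omega(\lambda)$. Along a subsequence, either $D_1=\Omega(J)$ or $D_1=o(J)$. In the first case \eqref{eq:shared} holds. In the second, $s_1I\ge(1-o(1))J$, and we use $G_1$ alone. No matching is needed: color its vertices directly, and put $W=[n]\setminus B$ and $S_w=\{1\}$. The proofs of Lemmas~\ref{lem:labels} and \ref{lem:vote} apply with $r=1$, and \eqref{eq:single} gives the result.

Finally, $\P(\ell>0)\le n\,\E\ell$. This tends to zero when $J\ge(1+\eta)\log n$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\emph{1) Reduction.} Consider a target graph $G_1$ of rate $s$ and one side graph $H$ of rate $t\in[0,1]$. It suffices to prove the theorem for this pair, with $J$ replaced by
\[
J_*=std+s(1-t)I\le(1-\eta)\log n .
\]
Indeed, aligned subsamples can be generated from their union without knowledge of $G$. Revealing the mutual alignment of $G_2,\dots,G_r$ thus gives the case $(s,t)=(s_1,\theta_1)$. Revealing all permutations gives the case $(s,t)=(\theta,0)$. These are the two terms of \eqref{eq:J}.

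Since $\sigma$ is exchangeable, we may regard $H$ as carrying the true vertex names and $G_1$ as relabeled by an unknown uniform permutation $\pi$. We reveal the communities of the vertices of $H$.

Take a pair with parent edge probability $x\in\{p,q\}$, and let $P_{11},P_{10},P_{01},P_{00}$ be the joint law of its indicators in $G_1$ and $H$. We can write these indicators as $X\vee Z$ and $Y\vee Z$, with independent Bernoulli variables $X,Y,Z$. To do so, give $X$ and $Y$ the odds $P_{10}/P_{00}$ and $P_{01}/P_{00}$, and put
\[
\P(Z=1)=P_{11}-P_{10}P_{01}/P_{00}\in[0,xst].
\]
Then $X$ has mean $x^*=xs(1-t)/(1-xt)$. Since $p\to0$,
\begin{equation}\label{eq:star}
m\big(\sqrt{p^*}-\sqrt{q^*}\big)^2=(1+o(1))s(1-t)I .
\end{equation}

\emph{2) Erasures.} Let $F$ be a uniformly random set of $\lfloor n^{1-\eta/2}\rfloor=o(m)$ vertices, and condition on it. With probability $1-o(1)$, it has $(1+o(1))|F|/k$ vertices in each community. For $v\in F\cap V_a$ with $a\in\{1,2\}$, let $Q_a$ be the law of $(X_{vw})_{w\notin F}$.

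Let $b=\sum\sqrt{Q_1Q_2}$, and let $\tilde\E$ denote expectation under the product measure $\sqrt{Q_1Q_2}/b$. By \eqref{eq:star}, $b=e^{-(1+o(1))s(1-t)I}$. Under this measure, $\log(Q_1/Q_2)$ is a sum of independent terms indexed by $(V_1\cup V_2)\setminus F$. Each term has mean and variance $O((\sqrt{p^*}-\sqrt{q^*})^2)$. The means for $V_1$ and $V_2$ are opposite, and the two index sets differ in size by $o(m)$. Jensen's inequality gives
\[
\sum\min\{Q_1,Q_2\}=b\,\tilde\E\,e^{-|\log(Q_1/Q_2)|/2}\ge b\,e^{-o(J_*)-O(\sqrt{J_*})} .
\]
Independently, all $Z_{vw}$ with $w\notin F$ vanish with probability at least $e^{-(1+o(1))std}$.

Hence the two laws of $(X_{vw},Z_{vw})_{w\notin F}$, for $\sigma_v=1$ and $\sigma_v=2$, both dominate a measure $\varphi\nu$. Here $\nu$ is a probability measure supported on $Z=0$, and
\[
\varphi=\exp\big(-(1+o(1))J_*-O(\sqrt{J_*})\big)
\]
can be chosen independently of $F$. We generate the vector of each $v\in F\cap(V_1\cup V_2)$ by first declaring $v$ \emph{erased} with probability $\varphi$. An erased vertex draws its vector from $\nu$. Any other vertex draws from the normalized remainder of its law.

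Since $\varphi|F|/k\ge n^{\eta/2-o(1)}$, with probability $1-o(1)$ we can form at least $\varphi|F|/(2k)$ disjoint couples, each consisting of one erased vertex of $V_1$ and one of $V_2$. We form them using only the erasure coins. Reveal the couples, and reveal $\pi$ up to an exchange within each couple. One bit per couple remains unknown.

\emph{3) The bits cannot be estimated.} Fix a constant $j$, select $j$ couples, and reveal the other bits. Modify the model on the pairs inside $F$ that meet a selected vertex, by setting $Z=0$ and $X\sim\mathrm{Bern}(q^*)$. By \eqref{eq:star}, the squared Hellinger distance between the two models is
\[
O\Big(j|F|\big(pst+(\sqrt{p^*}-\sqrt{q^*})^2\big)\Big)=O(jkJ_*|F|/n)=o(1).
\]
Their total variation distance is therefore $o(1)$. In the modified model, the law of $G_1$ given $H$ is invariant under exchanging the two vertices of any selected couple. The $j$ bits are then uniform given all observations. In the original model, they can thus all be guessed with probability at most $2^{-j}+o(1)$.

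Given any $\hat\sigma$, rename its communities to agree best with the revealed labels outside $F$. If $\ell(\hat\sigma,\sigma)\le1/(10k)$, this is the optimal renaming, because $|F|=o(m)$. Exact recovery would therefore determine all the bits. As $j$ is arbitrary, it is impossible.

With $j=1$, each couple contains an error with probability at least $1/2-o(1)$. So the expected fraction of errors in $F$ is at least $\varphi/(5k)$. On the other hand, $F$ is independent of the original data, so this fraction is at most
\[
\E\ell+\P\big(\ell>1/(10k)\big)\le11k\,\E\ell .
\]
This proves the theorem. \qed

\emph{Proof of Remark~\ref{rem:necessary}.} Apply the same construction with $G_i$ as the target. Now call any $v\in F$ erased if $Z_{vw}=0$ for all $w\notin F$. This has probability $\Omega(1)$ when $D_i=O(1)$. Form $\Omega(|F|)$ couples of erased vertices, each within one community. Setting $Z=0$ on the pairs inside $F$ that meet one couple changes the model by $o(1)$ in total variation. It also makes the two vertices exchangeable. So every estimator matches an expected fraction $\Omega(1)$ of the vertices of $G_i$ incorrectly to the other graphs. \qed

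\section{Proof of Corollaries \ref{cor:equal} and \ref{cor:log}}

By \eqref{eq:standing}, both $\lambda$ and $\log k$ are $o(\log n)$. So Theorem~\ref{thm:ach} applies to equal rates whenever $J\ge\log n$. Together with Theorem~\ref{thm:conv}, this gives Corollary~\ref{cor:equal}(a).

In part (b), $\lambda$ and $\log k$ are bounded. Theorem~\ref{thm:ach} gives $\risk\to0$ if $J\to\infty$. If $J$ is bounded along a subsequence, Theorem~\ref{thm:conv} bounds $\risk$ away from zero along it.

For Corollary~\ref{cor:log}, substitute $I=(\sqrt\alpha-\sqrt\beta)^2\log m$ and $d=(\alpha+(k-1)\beta)\log m$ into \eqref{eq:J}, and use $\log m\sim\log n$. \qed

\end{document}
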